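# Estimating Learnability by Retrieval: Label Bounds for the Best Linear Classifier

Claude

*Autonomous unpublished manuscript*

## Abstract

Can the error of the best linear classifier be estimated with far fewer labels than it takes to learn one? For Gaussian inputs in $\mathbb R^d$ the answer is known to be yes if the labels follow a logistic model, or if arbitrary points can be queried. We settle the case of arbitrary labels requested adaptively from a pool of $N$ unlabeled points. For any small fixed accuracy $\epsilon$ and a pool of polynomial size, the label complexity is $\Theta(d)$, the same as for learning. The best earlier lower bound was $\widetilde\Omega(d^{1/3})$. The dependence on $\epsilon$ also matches learning, up to logarithmic factors. We then determine when a larger pool starts to help. By treating retrieved examples as Gaussian perturbations of a query, we obtain an estimator that uses $(2d/\log N)^{O(1/\epsilon^2)}$ labels, and we show that the order of this exponent is optimal. In particular, the smallest pool for which $\sqrt d$ labels suffice has size $\exp(d^{1-\Theta(\epsilon^2)})$.

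## 1 Introduction

Before paying for enough labels to train a model, one would like to know how well the best model in the class would perform. Blum and Hu (2018), Kong and Valiant (2018) and Backurs et al. (2020) asked when this number can be estimated from too few labels to learn. They gave positive answers for unions of intervals, linear regression and Lipschitz functions on the line.

For linear classifiers with Gaussian inputs, about $\sqrt d$ labels suffice under a logistic model (Kong and Valiant, 2018). They also suffice if the only task is to distinguish zero error from constant error (Balcan et al., 2012). If any point of $\mathbb R^d$ may be queried, the cost does not depend on $d$ (De et al., 2021). To our knowledge, the question has remained open for arbitrary labels that must be requested from a pool of data. The known bounds there are $\widetilde\Omega(d^{1/3})$, inherited from Balcan et al. (2012), and $O(d/\epsilon^2)$, obtained by learning.

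Our starting point is the model that Guo et al. (2025) introduced for retrieval-augmented generation (RAG). They write a retrieved example as the query plus a Gaussian offset. They find that retrieving more examples removes the variance of the prediction but leaves a bias.

We use this view for the upper bound. A finite pool can supply Gaussian offsets around a shrunken query, and we pay in variance to remove the resulting bias. This gives the estimator. Separately, we control the geometry of every set of points that can be selected from the pool. This gives the lower bounds.

We make three contributions.

- For polynomial pools, we prove that estimating the best error takes $\Theta(d)$ labels for small fixed $\epsilon$, and $\widetilde\Theta(d/\epsilon^2)$ labels in general.
- We give a retrieval-based estimator whose cost depends on the dimension only through $d/\log N$.
- We prove a lower bound with the same order of exponent, which locates the pool size at which estimation becomes polynomially cheaper than learning.

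## 2 Related Work

**Testing Halfspaces.** Matulef et al. (2010) test halfspaces with a dimension-free number of queries. Balcan et al. (2012) introduced pool-based testing, and Harms (2019) extended their upper bound to rotation-invariant inputs. Recent work treats relative error and robustness to the input distribution (Chen et al., 2026a,c). These testers need not accept functions at a moderate distance from halfspaces, so they do not estimate the best error. Linear lower bounds are known for sample-based testers when the input distribution is adversarial (Chen et al., 2026b). Our inputs are standard Gaussian.

**Agnostic and Active Learning.** Our hard instances are the hidden-direction distributions used in statistical query lower bounds (Diakonikolas et al., 2017, 2021b). For i.i.d. samples, such testing problems can be handled by a second-moment calculation, as in the first of these papers. That calculation averages over the inputs, which is no longer possible when the algorithm chooses them. Diakonikolas et al. (2024) prove a pool-based lower bound for *learning* biased halfspaces. Like Balcan et al. (2012), they use the near-orthogonality of small subsets of the pool. This property fails beyond about $d/\log N$ points, and our lower bounds go past that size.

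**Estimation from Local Queries.** Our estimator borrows two ideas. Computing coordinates along sampled gradients, without learning the gradients, is due to De et al. (2021). Reducing dimension through the gradients of a low-degree approximation is due to Diakonikolas et al. (2021a). Our bias correction is Richardson extrapolation, which Okuno and Shimodaira (2020) applied to nearest neighbors.

## 3 Problem Setup

**Notations.** We write $[n]=\{1,\dots,n\}$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Norms of functions refer to the standard Gaussian measure, and $\varphi$ is the standard normal density. An unmarked matrix norm is the operator norm. Halfspaces are the functions $\operatorname{sign}(\langle u,x\rangle-\theta)$, including the two constants.

**Data.** The pool consists of $N$ independent pairs $(x_i,y_i)$ with $x_i\sim\mathcal N(0,I_d)$ and $y_i\in\{\pm1\}$. The regression function $f(x)=\mathbb E[y\mid x]$ is arbitrary. The best error is

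$$\operatorname{opt}(f)=\frac{1-\operatorname{cor}(f)}2,\qquad \operatorname{cor}(f)=\sup_{h\text{ halfspace}}\mathbb E[f(x)h(x)].$$

**Estimation.** An estimator sees all the inputs and requests labels one at a time. It may be randomized, adaptive and computationally unbounded. Let $Q(d,N,\epsilon)$ be the least number of requests with which $\operatorname{opt}(f)$ can be estimated to within $\epsilon$, with probability at least $2/3$, for every $f$. Put

$$\ell=\log N,\qquad D=d/\ell .$$

## 4 Theoretical Analysis: Label Bounds for Estimating Learnability

**Assumption 1 (Parameter Range).** Throughout, $d\ge C$, $0<\epsilon\le c$ and $(d/\epsilon)^4\le N\le e^d$.

Lower bounds extend to smaller pools, since an estimator can ignore points.

**Definition 1 (Gaussian Retrieval Offset).** A *retrieval at level $\rho$* for a query $x_*$ returns the point $\rho x_*+r$, with a fresh offset $r\sim\mathcal N(0,(1-\rho^2)I_d)$, together with its label.

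> **Overview of the Key Results**
> - *(Moderate Pools)* Up to pool size $\exp(d^{1/20})$, and for small fixed $\epsilon$, estimating the best error takes $\Theta(d)$ labels.
> - *(Large Pools)* When $D$ is large in terms of $\epsilon$ but at most a small power of $d$, it takes $D^{\Theta(1/\epsilon^2)}$ labels.

**Roadmap.** Section 4.1 builds the estimator. Section 4.2 gives the lower bounds for moderate pools, and Section 4.3 gives the one for large pools. Full proofs are in Appendix B.

### 4.1 Estimation by Retrieval

In Guo et al. (2025), the Gaussian offset is a modeling assumption. Here it is realized by the pool, at a level set by the pool size.

**Lemma 1 (Retrieval from a Finite Pool).** Consider a procedure that labels at most $\sqrt N$ initial pool points and then makes at most $\sqrt N$ retrievals at levels in $[0,1/(20\sqrt D)]$. Suppose its queries are marginally standard Gaussian and independent of the remaining pool. Then it can be simulated on the pool with total variation error at most $0.01$, at one label per retrieval.

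The average retrieved label converges to $T_\rho f(x_*):=\mathbb E f(\rho x_*+r)$. For small $\rho$ this is almost constant in $x_*$, however many examples are retrieved. Combining several levels removes the bias. Let $f^{\le k}$ be the orthogonal projection of $f$ onto polynomials of degree at most $k$.

**Proposition 1 (Bias and Variance of Extrapolated Retrieval).** Let $x_*\sim\mathcal N(0,I_d)$ and $0<\rho<1$. Make $n$ retrievals at each level $j\rho/(2k)$, for $0\le j\le2k$. A fixed linear combination $\hat p(x_*)$ of the labels satisfies

$$\mathbb E\big(\hat p(x_*)-f^{\le k}(x_*)\big)^2\le\underbrace{B^2\rho^{4k+2}}_{\text{bias}}+\underbrace{B^2/n}_{\text{variance}},\qquad B=(4e)^{2k}\rho^{-k}.$$

**Theorem 1 (Upper Bound).** $Q(d,N,\epsilon)\le\min\{Cd/\epsilon^2,\ (2D)^{C/\epsilon^2}\}$.

The first term is the cost of learning. For the second, we use Proposition 1 to evaluate directional derivatives of $f^{\le k}$, with $k=O(1/\epsilon^2)$. They give the coordinates of a labeled sample in a low-dimensional subspace that contains a nearly optimal normal vector. The estimator chooses all its requests before seeing any label.

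### 4.2 Moderate Pools

**Theorem 2 (Dependence on Accuracy).** $Q(d,N,\epsilon)\ge cd/(\epsilon^2\log^2N)$.

**Theorem 3 (Linear Lower Bound).** If $N\le\exp(d^{1/20})$, then $Q(d,N,\epsilon)\ge cd/\epsilon$.

For $N=\operatorname{poly}(d/\epsilon)$, Theorem 2 matches the cost of learning up to a squared logarithm. For fixed $\epsilon$, Theorem 3 removes the logarithm and rules out every estimator that uses $o(d)$ labels.

Both proofs expand a likelihood ratio in the labels. For Theorem 2 we show that adaptivity costs only a factor $O(\sqrt{\log N})$ per degree. For Theorem 3 we write the selected inputs as a typical Gaussian matrix plus a small offset. We then truncate the few directions in which that offset has a large effect.

### 4.3 Large Pools

**Theorem 4 (Optimality of the Exponent).** If $D\ge C\epsilon^{-16}$, then

$$Q(d,N,\epsilon)\ge\min\{D^{c/\epsilon^2},\ c\,\epsilon^4d^{1-C\epsilon^2}\}.$$

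The proof reorders the selected points. In the new order, the hidden score of each point is a small term determined by its predecessors, plus an independent Gaussian offset of nearly unit variance.

**Corollary 1 (Critical Pool Size).** Fix a small $\epsilon$ and let $d\to\infty$. The smallest pool for which $\sqrt d$ labels suffice has $\log N=d^{1-\Theta(\epsilon^2)}$. A bounded number of labels suffices if and only if $\log N=\Omega(d)$.

For the first claim, apply Theorem 1 with $D=d^{c\epsilon^2}$ and Theorem 4 with $D=d^{C\epsilon^2}$, and use monotonicity in $N$. For the second, apply them with $D$ bounded and unbounded, respectively.

## 5 Conclusion and Limitations

Without a model for the labels, and with a pool of polynomial size, estimating the error of the best linear classifier is about as expensive as learning it. Polynomial savings in the dimension become possible with nearly exponential pools, where Gaussian retrieval attains the optimal order of exponent.

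Three gaps remain. Theorem 2 loses a factor $\log^2N$. For pools beyond the range of Theorem 3, the lower bound of Theorem 4 saturates at $d^{1-O(\epsilon^2)}$ rather than $d$. The constants in the exponents of Theorems 1 and 4 differ. Our results concern Gaussian inputs and count only labels, not running time.

## A Technical Preliminaries

**Additional Notations.** For $S\subseteq[N]$, let $X_S$ have rows $x_i$, $i\in S$, and put $K_S=X_SX_S^\top/d$. A set used as a subscript denotes restriction to those coordinates. The imaginary unit is $\mathrm i$.

We use four known facts.

- **(F1)** A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. The distance of such a vector from a set of measure at least $1/2$ exceeds $t$ with probability at most $e^{-t^2/2}$ (Ledoux, 2001). For $n\le d$, the singular values of an $n\times d$ standard Gaussian matrix lie in $\sqrt d\pm(\sqrt n+t)$, except with probability $2e^{-t^2/2}$ (Davidson and Szarek, 2001).
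- **(F2)** The operator $T_\rho$ multiplies the Hermite component of degree $j$ by $\rho^j$. A polynomial $p$ of degree at most $k$ satisfies $\mathbb E\|\nabla p\|^2\le k\|p\|_2^2$ and $\|p\|_4\le3^{k/2}\|p\|_2$ (O'Donnell, 2014). Hölder's inequality then gives $\|p\|_2\le3^k\|p\|_1$.
- **(F3)** With probability $0.99$, a sample of size $CM/\alpha^2$ estimates $\mathbb E[yh(x)]$ to within $\alpha$, simultaneously for all halfspaces with normals in a fixed $M$-dimensional subspace (Vershynin, 2018).
- **(F4)** For every $\theta$, some polynomial of degree at most $C/\alpha^2$ is within $\alpha$ of $\operatorname{sign}(t-\theta)$ in Gaussian $L^1$. For $\theta=0$ and $\alpha\le c$, degree at least $c/\alpha^2$ is necessary (Diakonikolas et al., 2010; Ganzburg, 2002; see Diakonikolas et al., 2021b).

Let $q_0=\lfloor c_0d\rfloor$ for a small absolute constant $c_0$. For $n\in[q_0]$ put $w_n=12\sqrt{n\log(eq_0/n)/d}$. Since $t\log(e/t)$ and $t\log^2(e/t)$ are bounded on $(0,1]$, we may choose $c_0$ so that

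$$w_n\le1,\qquad q_0w_n^4\le n. \tag{1}$$

Call $X'\in\mathbb R^{q_0\times d}$ *typical* if $\|X'_AX_A'^\top/d-I\|\le w_{|A|}$ for every nonempty set $A$ of rows.

**Lemma 2 (Geometry of the Pool).** With probability at least $0.9$, the following hold for all nonempty $S\subseteq[N]$, where $n=|S|$.

1. If $n\le D/9$, then $\|K_S-I\|\le9\sqrt{n/D}$.
2. If $n\le d$, the singular values $s_j$ of $X_S/\sqrt d$ satisfy $\sum_j(s_j-1)^2\le8n(n+\ell)/d$.
3. If $n=q_0$, there is a typical $X'$ with $\|X_S-X'\|_F\le2\sqrt{q_0\ell}$.

*Proof.* We apply (F1) with $t=2\sqrt{n\ell}$. Each claim then fails for a given $S$ with probability at most $2N^{-2n}$, so a union bound suffices.

For (1), we get $|s_j-1|\le3\sqrt{n/D}\le1$, and hence $|s_j^2-1|\le3|s_j-1|$.

For (2), the function $(\sum_j(s_j-1)^2)^{1/2}$ is $d^{-1/2}$-Lipschitz in $X_S$ by Mirsky's inequality. Its second moment is at most $\mathbb E\|K_S-I\|_F^2=n(n+1)/d$.

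For (3), it is enough that typical matrices have measure at least $1/2$. Apply the singular value bound to each set of $r$ rows, with $t^2=8r\log(eq_0/r)$. The total failure probability is at most $\sum_{r=1}^{q_0}2(eq_0/r)^{-3r}<1/2$. ∎

Call a measurable $g:\mathbb R\to[-1,1]$ *$k$-hidden* if it is orthogonal to all polynomials of degree less than $k$. For such $g$, define the entire function $G(\zeta)=\int g(t)\varphi(t-\zeta)\,dt$.

**Lemma 3 (Gaussian Products).** Let $g$ be $k$-hidden, and let $a,b$ be independent centered Gaussian vectors in $\mathbb R^n$.

1. $|G(\zeta)|\le2\min(1,|\zeta|)^k\,e^{(\operatorname{Im}\zeta)^2/2}$.
2. If $\|\operatorname{Cov}b\|<1$ and $z\sim\mathcal N(h,I+\operatorname{Cov}a-\operatorname{Cov}b)$, then
$$\mathbb E\prod_ig(z_i)=\mathbb E\prod_iG(h_i+a_i+\mathrm ib_i).$$
3. If $k=8$ and both covariances have norm at most $w\le1/8$, then for every $\zeta\in\mathbb C^n$,
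$$\mathbb E\prod_i|G(\zeta_i+a_i+\mathrm ib_i)|\le C^ne^{\|\operatorname{Im}\zeta\|^2}\prod_i\big(\min(1,|\zeta_i|)^8+w^4\big).$$

*Proof.* (1) The definition gives $|G(\zeta)|\le e^{(\operatorname{Im}\zeta)^2/2}$. By orthogonality, $G$ vanishes to order $k$ at zero. The Schwarz lemma gives $|G(\zeta)|\le\sqrt e\,|\zeta|^k$ on the unit disc.

(2) For scalar $b\sim\mathcal N(0,s)$ with $s<1$, direct integration shows that $\mathbb E\varphi(t-\mathrm ib)$ is the density of $\mathcal N(0,1-s)$. After diagonalizing, $\mathbb E\prod_i\varphi(t_i-\mathrm ib_i)$ is the density of $\mathcal N(0,I-\operatorname{Cov}b)$. Shift by $h+a$ and integrate against $\prod_ig(t_i)$. Fubini's theorem applies because $\mathbb Ee^{\|b\|^2/2}<\infty$.

(3) Put $\omega=a+\mathrm ib$. By (1), the $i$th factor is at most

$$2^9\big(\min(1,|\zeta_i|)^8+|\omega_i|^8\big)e^{(\operatorname{Im}\zeta_i)^2+b_i^2}.$$

Expand the product, and note that $\mathbb Ee^{2\|b\|^2}\le2^{n/2}$. For a set $J$ of size $r\ge1$, the variable $\|\omega_J\|^2$ is stochastically at most $w\chi^2_{2r}$, and $\mathbb E(\chi^2_{2r})^{8r}\le(18r)^{8r}$. By AM–GM and Cauchy–Schwarz,

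$$\mathbb E\Big[e^{\|b\|^2}\prod_{i\in J}|\omega_i|^8\Big]\le2^{n/4}\Big(\mathbb E\big(\|\omega_J\|^2/r\big)^{8r}\Big)^{1/2}\le2^{n/4}(18w)^{4r}.$$

The last bound also holds for $J=\emptyset$. Summing over $J$ proves the claim. ∎

## B Proofs of the Label Bounds

We first prove the upper bound. We then define the hard instances and analyze them for moderate and for large pools.

### B.1 Estimation by Retrieval

**Proof of Lemma 1.** Fix a query $x_*$ and a level $\rho$, so that $\rho^2d\le\ell/400$. By (F1) and $\ell\le d$, we have $\|x_*\|^2\le6d$ except with probability $1/N$.

Put $\sigma^2=1-\rho^2$, and let $\omega$ be the density of $\mathcal N(\rho x_*,\sigma^2I)$ with respect to $\mathcal N(0,I)$. At $x=\rho x_*+\sigma\xi$, with $\xi$ standard Gaussian,

$$\log\omega(x)=-d\log\sigma+\tfrac12\|x\|^2-\tfrac12\|\xi\|^2\le4\rho^2d+\rho\sigma\langle x_*,\xi\rangle.$$

Except with probability $1/N$, this is at most $\ell/100+\sqrt{12}\,\ell/20\le\ell/4$.

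Scan the unread pool, accepting a point $x$ with probability $\min(1,\omega(x)N^{-1/4})$. The first accepted point is within $1/N$ of the desired law in total variation. The expected scan length is at most $2N^{1/4}$. By Markov's inequality, all scans together use more than $N/2$ points with probability at most $4N^{-1/4}$. The total error is at most $2N^{-1/2}+4N^{-1/4}\le0.01$. ∎

**Proof of Proposition 1.** Let $L_j(t)=\prod_{i\ne j}(2kt-i)/(j-i)$, for $0\le j\le2k$, be the Lagrange polynomials at the nodes $j/(2k)$. The absolute values of all their coefficients sum to at most

$$\sum_j\frac{(4k)^{2k}}{j!\,(2k-j)!}=\frac{(8k)^{2k}}{(2k)!}\le(4e)^{2k}.$$

Put $\rho_j=j\rho/(2k)$ and $b_j=\sum_{r\le k}\rho^{-r}[t^r]L_j(t)$, where $[t^r]$ extracts a coefficient. Then $\sum_j|b_j|\le B$. Interpolating $t^r$ shows that $\sum_jb_j\rho_j^r$ equals $1$ for $r\le k$ and $0$ for $k<r\le2k$. For $r>2k$ its absolute value is at most $B\rho^{2k+1}$.

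Let $\hat p(x_*)=\sum_jb_j\bar y_j$, where $\bar y_j$ is the average label at level $\rho_j$. Given $x_*$, its mean is $\sum_jb_jT_{\rho_j}f(x_*)$ and its variance is at most $B^2/n$. The bias bound follows from (F2) and $\|f\|_2\le1$. ∎

**Theorem (Restatement of Theorem 1).** $Q\le\min\{Cd/\epsilon^2,(2D)^{C/\epsilon^2}\}$.

*Proof.* The first bound follows from (F3). We may assume the second is smaller. It is then at most $\sqrt N$, so Lemma 1 lets us work with exact retrievals.

Put $\alpha=\epsilon/3$, and take $k=\lceil C/\alpha^2\rceil$ as in (F4). Let $p=f^{\le k}$ and set

$$\nu=\frac{\alpha^2}{4\cdot9^k},\qquad M=\Big\lceil\frac{400\cdot9^kk^2}{\nu^2}\Big\rceil,\qquad m=\Big\lceil\frac{CM}{\alpha^2}\Big\rceil,\qquad R=\frac{\sqrt{2/\nu}}\alpha .$$

Each of $1/\nu,M,m,R$ is at most $C^k$. Draw independent standard Gaussian vectors $a_1,\dots,a_M$, and put $v_j=\nabla p(a_j)$. The estimator does not know the $v_j$.

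**A good subspace.** Let $H=\mathbb E\,v_1v_1^\top$ and $\hat H=M^{-1}\sum_jv_jv_j^\top$. By (F2) and Minkowski's inequality, $\mathbb E\|v_1\|^4\le9^kk^2$. Hence $\mathbb E\|\hat H-H\|_F^2\le9^kk^2/M$, and $\|\hat H-H\|\le\nu/2$ with probability $0.99$. Assume this event. Let $V$ be spanned by the eigenvectors of $\hat H$ with eigenvalue at least $\nu/2$.

Take a halfspace $h$ whose normal is not in $V$. Let $e$ be the unit vector along the component of the normal orthogonal to $V$. Let $\Pi$ be the operator that averages out the coordinate along $e$. The Gaussian Poincaré inequality gives $\|p-\Pi p\|_2^2\le e^\top He\le\nu$.

Choose a polynomial $s$ of degree at most $k$ with $\|h-s\|_1\le\alpha$. By (F2), $\|s\|_2\le2\cdot3^k$. Since $s-\Pi s$ has degree at most $k$,

$$\mathbb E[f(h-\Pi h)]\le2\alpha+\mathbb E[p(s-\Pi s)]=2\alpha+\mathbb E[(p-\Pi p)s]\le3\alpha.$$

The function $\Pi h$ is an average of halfspaces with normals in $V$. So restricting normals to $V$ lowers $\operatorname{cor}(f)$ by at most $3\alpha$.

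**A stable class.** Let $\operatorname{clip}(t)=\max(-1,\min(1,t))$. Let $\mathcal F$ consist of the functions

$$\operatorname{clip}\Big(\sum_j\gamma_j\langle v_j,x\rangle-\theta\Big),\qquad\|\gamma\|_1\le R,\quad\theta\in\mathbb R.$$

Each is an average of halfspaces with normals in the span of the $v_j$.

A unit vector $u\in V$ equals $\sum_j\gamma_jv_j$ with $\gamma_j=\langle v_j,\hat H^+u\rangle/M$, where $\hat H^+$ is the pseudoinverse. By Cauchy–Schwarz, $\|\gamma\|_1\le(u^\top\hat H^+u)^{1/2}\le\sqrt{2/\nu}$. Thus $\mathcal F$ contains $\operatorname{clip}((\langle u,x\rangle-\theta)/\alpha)$, which is within $\alpha$ of the corresponding halfspace in $L^1$. It also contains both constants. Therefore

$$\operatorname{cor}(f)-4\alpha\le\sup_{F\in\mathcal F}\mathbb E[fF]\le\operatorname{cor}(f). \tag{2}$$

Label the first $m$ pool points. By (F3), with probability $0.99$ the empirical version of this supremum is within $\alpha$ of it.

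**Retrieving the features.** The map $t\mapsto p(a_j\cos t+x_i\sin t)$ is a trigonometric polynomial of degree at most $k$. Its derivative at zero is $\langle v_j,x_i\rangle$. By the discrete Fourier transform, this derivative is a linear combination of its values at $2k+1$ equally spaced angles, with absolute coefficients summing to at most $k(k+1)$.

Each point $a_j\cos t+x_i\sin t$ is standard Gaussian. Apply Proposition 1 at all $Mm(2k+1)$ of these points, with $\rho=\rho_0/\sqrt D$ and $n=\lceil\rho^{-4k}\rceil$. Each mean squared error is at most $2(16e^2\rho_0)^{2k}$.

Choose the absolute constant $\rho_0\le1/20$ small enough. Markov's inequality and a union bound then show that, with probability $0.99$, every error is at most $\alpha/(Rk(k+1))$. Every $\langle v_j,x_i\rangle$ is then known to within $\alpha/R$.

Using these approximate features changes the empirical supremum by at most $\alpha$. By (2), the result is within $6\alpha$ of $\operatorname{cor}(f)$, which determines $\operatorname{opt}(f)$ to within $\epsilon$. The number of labels is $m+Mm(2k+1)^2n\le(CD)^{2k}$. ∎

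### B.2 Hard Instances

Fix $k$, $\beta\in(0,1)$ and $\lambda\in(0,1]$. Let $\kappa$ be the $L^1$ distance from $\psi=T_{\sqrt\beta}\operatorname{sign}$ to the polynomials of degree less than $k$. It is positive, because $\psi$ is bounded and nonconstant. By the Hahn–Banach theorem, there is a $k$-hidden $g$ with $\mathbb E[g\psi]=\kappa$.

Under the *null*, $f=0$, so $\operatorname{opt}(f)=1/2$. Under the *alternative*, we draw $u\sim\mathcal N(0,I_d/d)$ and use

$$f_u(x)=\lambda\,\mathbb E_{\xi\sim\mathcal N(0,1)}\,g\big(\sqrt\beta\langle u,x\rangle+\sqrt{1-\beta}\,\xi\big).$$

If $\|u\|=1$, the correlation of $f_u$ with $\operatorname{sign}\langle u,x\rangle$ is $\lambda\kappa$. With probability $0.99$, the law $\mathcal N(0,\|u\|^2)$ is within $C/\sqrt d$ of $\mathcal N(0,1)$ in total variation. On that event $\operatorname{opt}(f_u)\le1/2-3\epsilon$, provided that

$$\lambda(\kappa-C/\sqrt d)\ge6\epsilon. \tag{3}$$

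Under (3), a valid estimator distinguishes the two cases with advantage greater than $0.3$.

Fix a pool satisfying Lemma 2, and fix the estimator's random choices. We may assume that it requests exactly $q$ distinct indices $i_1,\dots,i_q$. From now on $y_t$ denotes the $t$th answer. Under the null, $y$ is uniform on $\{\pm1\}^q$. The likelihood ratio of the alternative is

$$Z(y)=\mathbb E_z\prod_{t=1}^q\big(1+\lambda y_tg(z_{i_t})\big),\qquad z\sim\mathcal N(0,\Sigma),\quad\Sigma=(1-\beta)I+\beta K_{[N]}. \tag{4}$$

The indices in (4) are determined by $y$.

To rule out $q$ labels, it suffices to bound the total variation distance for each such pool by $0.1$, since the overall advantage is then at most $0.2$. In particular, it suffices to show that $Z\ge0.9$ for *every* choice of indices and signs.

The lower bounds also hold for deterministic labels. Partition $\mathbb R^d$ into many cells of equal mass, and label $x$ by $\operatorname{sign}(f(x)-U)$, with an independent uniform $U\in[-1,1]$ for each cell. As the number of cells grows, the pool points fall in distinct cells with probability tending to one. The best error tends in probability to $\operatorname{opt}(f)$, by Chebyshev's inequality on a finite net of halfspaces.

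### B.3 Moderate Pools

In this subsection $k=8$, and $\beta$ is a small absolute constant fixed in the proof of Theorem 3. Then $\kappa$ is an absolute constant, and $\lambda=12\epsilon/\kappa$ satisfies (3).

For $A\subseteq[N]$ of size $n\ge1$, put $\mu(A)=\mathbb E\prod_{i\in A}g(z_i)$. We claim that

$$|\mu(A)|\le\min\{1,(Cn/D)^{2n}\}\le(Cn/D)^{n/2}. \tag{5}$$

The first inequality is trivial if $9\sqrt{n/D}>1/8$. Otherwise, let $a$ and $b$ have as covariances the positive and negative parts of $\Sigma_A-I$. Apply Lemma 2(1), and then Lemma 3(2) and 3(3) with $h=\zeta=0$.

#### B.3.1 Dependence on Accuracy

**Theorem (Restatement of Theorem 2).** $Q\ge cd/(\epsilon^2\ell^2)$.

*Proof.* Expanding (4) gives $Z=1+\sum_{n\ge1}\lambda^nZ_n$, where

$$Z_n=\sum_{T\subseteq[q],\,|T|=n}y_T\,\mu(i_T),\qquad y_T=\prod_{t\in T}y_t,\quad i_T=\{i_t:t\in T\}.$$

Fix $n$. Regard $\mu$ as a symmetric function of $n$ indices that vanishes when an index repeats. Let $\mu_n$ be its largest absolute value. For $J\in[N]^{n-j}$ define

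$$Y^j_t(J)=\sum_{T\subseteq[t],\,|T|=j}y_T\,\mu(i_T,J).$$

Grouping by the largest element of $T$ gives

$$Y^j_t(J)=\sum_{s\le t}y_s\,Y^{j-1}_{s-1}(i_s,J).$$

Under the null, $y_s$ is a fair sign independent of $i_s$ and of the past. Write $\|\cdot\|_\ell$ for the moment norm of order $\ell=\log N\ge2$ under the null. Bonami's two-point inequality (O'Donnell, 2014) and Minkowski's inequality give

$$\|U+yU'\|_\ell^2\le\|U\|_\ell^2+\ell\|U'\|_\ell^2$$

whenever $y$ is a fair sign independent of $(U,U')$. Moreover, $i_s$ takes at most $N$ values and $N^{1/\ell}=e$. Hence

$$\|Y^j_t(J)\|_\ell^2\le e^2\ell\sum_{s\le t}\max_{i\in[N]}\|Y^{j-1}_{s-1}(i,J)\|_\ell^2.$$

Induction on $j$ yields $\|Y_t^j(J)\|_\ell^2\le(e^2\ell)^j\binom tj\mu_n^2$. Take $j=n$ and $t=q$. Using (5) and $\binom qn\le(eq/n)^n$, we get

$$\mathbb E|Z-1|\le\sum_{n\ge1}\big(C\lambda^2q\ell/D\big)^{n/2}.$$

This is at most $0.1$ when $q\le cd/(\epsilon^2\ell^2)$. ∎

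#### B.3.2 Linear Lower Bound

**Theorem (Restatement of Theorem 3).** If $\ell\le d^{1/20}$, then $Q\ge cd/\epsilon$.

*Proof.* We show that for $\lambda=1$ and $q=q_0$, we have $Z\ge1-o(1)$ as $d\to\infty$, uniformly over indices and signs.

This is enough. A label of amplitude $\lambda$ can be generated by using a label of amplitude $1$ with probability $\lambda$, and a fair sign otherwise. An estimator with at most $q_0/(100\lambda)$ requests then uses more than $q_0$ labels of amplitude $1$ with probability at most $0.01$. Its total variation distance is therefore at most $0.02+o(1)$.

**Splitting the covariance.** Fix a set $S$ of size $q_0$ and signs $(y_i)_{i\in S}$. Take $X'$ from Lemma 2(3), and put

$$W=X'X'^\top/d-I,\qquad P=K_S-X'X'^\top/d.$$

Then $\Sigma_S=I+\beta(W+P)$. Since $\|W\|\le1$, we have $\|X'\|\le\sqrt{2d}$ and $-2I\preceq P\preceq K_S$. With $\Delta=X_S-X'$,

$$\|P\|_F\le\big(2\|X'\|\|\Delta\|_F+\|\Delta\|_F^2\big)/d\le10\ell.$$

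So the nuclear norm of $P$ is at most $10\ell\sqrt d\le n_0:=d^{0.6}$.

Write $P=P_1+P_2-P_3$. The three positive semidefinite parts correspond to the eigenvalues above $1$, in $[0,1]$, and below $0$. Let $h,a,b$ be independent centered Gaussian vectors with covariances $\beta P_1,\beta P_2,\beta P_3$. For $\beta\le1/32$ we can realize $z_S=h+z'$, where $z'$ is independent of $h$ and has covariance $I+\beta(W+P_2-P_3)$.

**Truncation.** Let $E=\{i:(P_1)_{ii}>d^{-0.8}\}$. Since $\operatorname{tr}P_1\le\|P\|_F^2\le100d^{0.1}$ and $D\ge d^{0.95}$, we have $|E|\le100d^{0.9}\le D/81$. Lemma 2(1) and $P_1\preceq P+P_3\preceq K_S+2I$ give $\|\operatorname{Cov}h_E\|\le4\beta$.

Put $\tau=d^{-0.06}$, and let $\mathcal G$ be the event that $|h_i|\le\tau$ for all $i\notin E$. Then $\Pr(\mathcal G^c)\le2d\exp(-d^{0.68}/2)$. The integrand in (4) is nonnegative, so

$$Z\ge\Pr(\mathcal G)-\sum_{\emptyset\ne A\subseteq S}|\mu_{\mathcal G}(A)|,\qquad\mu_{\mathcal G}(A)=\mathbb E\Big[\mathbf 1_{\mathcal G}\prod_{i\in A}g(z_i)\Big]. \tag{6}$$

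**Small sets.** We have $|\mu_{\mathcal G}(A)|\le|\mu(A)|+\Pr(\mathcal G^c)$. By (5), the sets of size at most $n_0$ contribute at most

$$\sum_{1\le n\le n_0}(Cdn/D^2)^n+d^{n_0}\Pr(\mathcal G^c)=o(1),$$

because $dn_0/D^2\le d^{-0.3}$.

**Large sets.** Let $|A|=n>n_0$. Introduce further independent centered Gaussian vectors $a',b'\in\mathbb R^A$, whose covariances are the positive and negative parts of $\beta W_A$. Put $\zeta=h+a+\mathrm ib$.

Conditionally on $h$, apply Lemma 3(2) with the vectors $a_A+a'$ and $b_A+b'$. Then, conditionally on $\zeta$, apply Lemma 3(3) to $a',b'$. This gives

$$|\mu_{\mathcal G}(A)|\le C^n\,\mathbb E\Big[\mathbf 1_{\mathcal G}\,e^{\|b\|^2}\prod_{i\in A}t_i\Big],\qquad t_i=\min(1,|\zeta_i|)^8+(\beta w_n)^4.$$

Let $U=\|h_E\|^2+\|a\|^2+\|b\|^2$. On $\mathcal G$, the first term of $t_i$ is at most $2^8(\tau^8+a_i^2+b_i^2)$ for $i\notin E$. For $i\in E$ it is at most $2(h_i^2+a_i^2+b_i^2)$. By (1) and $q_0\tau^8\le d^{0.52}\le\beta n$, we obtain $\sum_{i\in S}t_i\le2^9(\beta n+U)$.

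We now use $\sum_{|A|=n}\prod_{i\in A}t_i\le(\sum_it_i)^n/n!$ and $x^n/n!\le(32\beta)^ne^{x/(32\beta)}$. They give

$$\sum_{|A|=n}|\mu_{\mathcal G}(A)|\le\frac{C^n}{n!}\,\mathbb E\big[e^U(\beta n+U)^n\big]\le(32C\beta)^ne^{n/32}\,\mathbb Ee^{U/(16\beta)}.$$

The variable $U$ is the squared norm of a Gaussian vector whose covariance has norm at most $4\beta$ and trace at most $\beta n_0$. Since $(1-x)^{-1/2}\le e^x$ on $[0,1/2]$, we have $\mathbb Ee^{U/(16\beta)}\le e^{n_0/8}$.

The constant $C$ depends on neither $\beta$ nor $g$. We may therefore fix $\beta$ so small that the sum is at most $2^{-n}$. Summing over $n>n_0$ and substituting in (6) gives $Z\ge1-o(1)$. ∎

### B.4 Large Pools

**Theorem (Restatement of Theorem 4).** If $D\ge C\epsilon^{-16}$, then $Q\ge\min\{D^{c/\epsilon^2},c\,\epsilon^4d^{1-C\epsilon^2}\}$.

*Proof.* Take $\lambda=1$ and $\beta=1-\epsilon^2$. By (F4), choose $k=\lfloor c/\epsilon^2\rfloor\ge4$ so that $\operatorname{sign}$ is at $L^1$ distance at least $8\epsilon$ from the polynomials of degree less than $k$. Since

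$$\|\psi-\operatorname{sign}\|_1\le\tfrac2\pi\arcsin\epsilon\le\epsilon,$$

we have $\kappa\ge7\epsilon$. Condition (3) follows because $d\ge D\ge C\epsilon^{-16}$.

Fix any $q\le\min\{D^{k/12},c\,\epsilon^4d^{1-3/k}\}$ indices and any signs. Put

$$\delta=25\epsilon^{-2}\big(D^{-1/2}+q/d\big),\qquad\tau^2=1200\,\delta kq^{1/k}.$$

The hypotheses on $q$ and $D$ give

$$16\tau^2q^{2/k}\le C\epsilon^{-4}q^{3/k}\big(D^{-1/2}+q/d\big)\le1/300.$$

Consequently $\delta\le1/4$ and

$$3q(4\tau)^k\le0.01. \tag{7}$$

**Reordering the points.** Let $A$ be any subset of the selected indices, of size $n\ge1$. The eigenvalues of $\Sigma_A$ are $\sigma_j=\epsilon^2+(1-\epsilon^2)s_j^2$, where the $s_j$ are the singular values of $X_A/\sqrt d$. Since $(s_j+1)^2\le2\sigma_j/\epsilon^2$,

$$\frac1{\sigma_j}=2-\sigma_j+\frac{(\sigma_j-1)^2}{\sigma_j}\le2-\sigma_j+\frac{2(s_j-1)^2}{\epsilon^2}.$$

Lemma 2(1) gives $|\Sigma_{ii}-1|\le9/\sqrt D$. Together with Lemma 2(2), this yields $\operatorname{tr}\Sigma_A^{-1}\le n(1+\delta)$.

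Some $i\in A$ therefore has $(\Sigma_A^{-1})_{ii}\le1+\delta$. The conditional variance of $z_i$, given the other scores in $A$, is then at least $1-\delta$. Place this index last and repeat on the remaining ones.

The value of (4) does not depend on the order of the factors. Relabel the points and their signs in the new order. We can then write

$$z_t=m_t+\sqrt{v_t}\,\xi_t,\qquad|v_t-1|\le\delta,\qquad\operatorname{Var}m_t\le2\delta.$$

Here the $\xi_t$ are independent standard normals, and $m_t$ is linear in $\xi_1,\dots,\xi_{t-1}$.

**One offset.** Let $\xi\sim\mathcal N(0,1)$ and $|v-1|\le\delta$. Lemma 3(1) and 3(2), Cauchy–Schwarz and $\|\xi\|_{2k}\le\sqrt{2k}$ give, for every real $m$,

$$|\mathbb Eg(m+\sqrt v\,\xi)|\le2\,\mathbb E\big[(|m|+\sqrt\delta|\xi|)^ke^{\delta\xi^2/2}\big]\le3(|m|+\sqrt{2k\delta})^k.$$

Hence, for $|m|\le\tau$ and every real $a$,

$$|\mathbb Eg(m+\sqrt v(\xi+a))|\le\min\{1,3(2\tau+2|a|)^k\}\le3(4\tau)^k+48a^2. \tag{8}$$

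**All offsets.** Define the nonnegative variable

$$\Lambda=\prod_{t=1}^q\big(1+y_tg(z_t)\mathbf 1\{|m_t|\le\tau\}\big).$$

Integrate out $\xi_q,\dots,\xi_1$ in turn. A weight $e^{a_t\xi_t}$ shifts the mean of $\xi_t$ by $a_t$ and contributes a factor $e^{a_t^2/2}$. Thus (7) and (8) give

$$\mathbb E\Lambda\ge0.99,\qquad\mathbb E\big[\Lambda e^{\langle a,\xi\rangle}\big]\le e^{0.01+49\|a\|^2}\quad\text{for all }a\in\mathbb R^q.$$

Apply Chernoff's bound to the linear form $m_t$, and use $kq^{1/k}\ge2+\log q$:

$$\mathbb E\big[\Lambda\mathbf 1\{|m_t|>\tau\}\big]\le2e^{0.01}\exp\Big(-\frac{\tau^2}{392\delta}\Big)\le\frac{0.01}q.$$

When all $|m_t|\le\tau$, the variable $\Lambda$ equals the integrand of (4). That integrand is nonnegative everywhere, so $Z\ge0.99-0.01>0.9$. This holds for all indices and signs, and hence $q$ labels do not suffice. ∎
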